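\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\bj}{{\mathbf j}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\bf The accuracy of classification\\ in the critical window}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In binary classification, the minimax accuracy confidence function
$AC_n(\cM,\lambda)$ is the smallest worst-case probability that the
excess risk reaches $\lambda$. Under margin and entropy conditions it
is known to be bounded away from zero below one multiple of the
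minimax rate, and exponentially small above another. We determine what
happens in between. For every nonatomic marginal $\mu$, and for the
hardest class of regression functions with $L_2(\mu)$-entropy at most
$H$,
$$
-\log AC_n=\int_0^1\Big(nI(\lambda)-\inf_{\eps>0}
\Big[\frac{H(\eps)}{s^2}+2n\eps^2\Big]\Big)_+ds+o(nI(\lambda)),
$$
where $I(\lambda)=c_*\lambda^{\frac{2+\alpha}{1+\alpha}}$, $\alpha$ is
the margin exponent and $c_*$ is explicit. The function $AC_n$ falls
from $1$ to $0$ at a single level. For polynomial entropy this gives
the minimax excess risk with its exact constant. For finite classes
the formula reduces to the sphere-packing exponent of coding theory.
The upper bound rests on a non-asymptotic inequality in the Gaussian
shift model, for an estimator that removes the noise by optimal
transport.
\end{abstract}

{\footnotesize {\bf AMS classification:} 62H30, 62G08, 62C20, 60F10}

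{\footnotesize {\bf Key words and phrases:} classification, excess
risk, margin condition, metric entropy, exact constant, sphere-packing
exponent, optimal transport}

\section{Introduction}

Let $(X,Y)$ be a random pair in $\mathcal X\times\{0,1\}$ with law $P$
and regression function $\eta(x)=P(Y=1|X=x)$. Throughout the paper the
law $\mu$ of $X$ is a fixed, known, nonatomic probability measure. A
prediction rule $f:\mathcal X\to\{0,1\}$ has risk
$R(f)=P(Y\ne f(X))$, and $R^*$ denotes the least possible risk. A
classifier $\hat f_n$ is a prediction rule computed from $n$
independent copies $(X_i,Y_i)$ of $(X,Y)$. We use the following form
of the low noise assumption, as in \cite{AT,KTTPK}.

\smallskip
{\bf Margin condition.} {\it For given $0<\alpha<\infty$ and $C_M>0$,}
\begin{equation}\label{margin}
\mu\big(0<|\eta-1/2|\le w\big)\le C_Mw^\alpha,\qquad w>0 .
\end{equation}
We also allow the pair $\alpha=0$, $C_M=1$, for which \eqref{margin}
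is void.
\smallskip

Kerkyacharian, Tsybakov, Temlyakov, Picard and Koltchinskii
\cite{KTTPK} studied the minimax \emph{accuracy confidence function}
of a set $\cM$ of laws,
$$
AC_n(\cM,\lambda)=\inf_{\hat f_n}\sup_{P\in\cM}
\PP\{R(\hat f_n)-R^*\ge\lambda\}.
$$
For the hardest classes satisfying a margin condition and an entropy
bound, they found two levels $\lambda_n^-\asymp\lambda_n^+$. Below
$\lambda_n^-$ the function $AC_n$ exceeds a positive constant. Above
$\lambda_n^+$ one has
$-\log AC_n\asymp n\lambda^{\frac{2+\alpha}{1+\alpha}}$, whatever the
entropy. DeVore \textit{et al.} \cite{DKPT} had obtained the same
picture in regression, for each fixed marginal and with entropy
measured in $L_2(\mu)$.

We ask what happens in the \emph{critical window}, where $\lambda$ is
of the order of $\lambda_n^\pm$. Does $AC_n$ decrease gradually across
the window, or does it drop at one point? What is its exponent there,
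and how does the entropy enter?

We measure complexity as in \cite{DKPT,Yang}. Write $\|\cdot\|$ and
$\ip\cdot\cdot$ for the norm and inner product of $L_2(\mu)$. Let
$\cH(\eps,\cU)$ be the logarithm of the least number of closed balls
of radius $\eps$, with arbitrary centers, that cover $\cU$. Let
$\cM(\cU)$ consist of all laws with marginal $\mu$ that satisfy
\eqref{margin} and have $\eta\in\cU$. For a nonincreasing function
$H:(0,\infty)\to[0,\infty)$ put
$$
AC_n(H,\lambda)=\sup\big\{AC_n(\cM(\cU),\lambda):\
\cH(\eps,\cU)\le H(\eps)\ \text{for all }\eps>0\big\}.
$$
The margin condition will enter through the function
\begin{equation}\label{I}
I(\lambda)=c_*\lambda^{\frac{2+\alpha}{1+\alpha}},\qquad
c_*=\frac{2(1+\alpha)}{2+\alpha}
\Big(\frac{1+\alpha}{C_M(\alpha+2^{-1-\alpha})}\Big)^{\frac1{1+\alpha}}.
\end{equation}
For tolerances $\lambda_n$ and entropy bounds $H_n$ define
\begin{equation}\label{DJE}
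\begin{gathered}
D_n=nI(\lambda_n),\qquad
J_n(s)=\inf_{\eps>0}\big[H_n(\eps)+2ns^2\eps^2\big],\\
E_n=\int_0^1\Big(D_n-\frac{J_n(s)}{s^2}\Big)_+ds .
\end{gathered}
\end{equation}

Our main result consists of Theorems \ref{upper} and \ref{lower}.
Suppose that $\lambda_n\to0$, $D_n\to\infty$ and
$H_n(\sqrt{I(\lambda_n)})\to\infty$. Then
\begin{align}
-\log AC_n(H_n,\lambda_n)&=E_n+o(D_n),\label{main1}\\
AC_n(H_n,\lambda_n)&\to1\qquad\text{if }\ \liminf J_n(1)/D_n>1 .
\label{main2}
\end{align}
No regularity of $H_n$ is required. Since $E_n>0$ exactly when
$D_n>J_n(1)$, there is a single critical level, given by the equation
$nI(\lambda)=J_n(1)$.

Two cases are explicit. For classes of $N\to\infty$ regression
functions,
\begin{equation}\label{finite}
E_n=\big(\sqrt{nI(\lambda_n)}-\sqrt{\log N}\big)_+^2 .
\end{equation}
This is the sphere-packing exponent of a very noisy channel
\cite{Gallager}, with $I(\lambda)$ in the role of capacity. For
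$H(\eps)=B\eps^{-r}$, $r>0$, put
\begin{equation}\label{crit}
K_n=\Big(1+\frac r2\Big)B^{\frac2{2+r}}
\Big(\frac{4n}r\Big)^{\frac r{2+r}},\qquad
\lambda_n^*=\Big(\frac{K_n}{c_*n}\Big)^{\frac{1+\alpha}{2+\alpha}}.
\end{equation}
Then $AC_n(H,x\lambda_n^*)\to1$ for $x<1$, while for $x>1$
\begin{equation}\label{profile}
-\frac{\log AC_n(H,x\lambda_n^*)}{K_n}\to
\Phi_r\big(x^{\frac{2+\alpha}{1+\alpha}}\big),\qquad
\Phi_r(w)=\int_1^w\big(1-u^{-\frac{2+r}4}\big)\,du .
\end{equation}
Thus the entropy exponent $r$, which does not affect the order of
$-\log AC_n$, determines its shape in the window. For every $\mu$
these limits are attained by one class that depends neither on $n$ nor
on $\lambda$. Its minimax expected excess risk is
$(1+o(1))\lambda_n^*$ (Theorem \ref{poly}).

Let us compare this with earlier work. The order of $\lambda_n^*$ goes
back to Yang \cite{Yang} for $\alpha=0$. For $\alpha>0$ it appears as
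an upper bound in Audibert and Tsybakov \cite[Theorem 4.2]{AT}. The
quantity $J_n(1)$ is the information bound of Yang and Barron
\cite{YB}, and \eqref{main2} shows that it locates the critical level
with no loss in the constant. Optimal rates are also known for
aggregation of finitely many classifiers \cite{Lecue}, for minimax
quantiles \cite{MVS} and for VC classes \cite{HWX,MQZ}. These results
hold up to constant factors, so they do not resolve the window. Exact
answers have been obtained at its two sides. Kontorovich and Pinelis
\cite{KP} computed an exact lower bound on the expected excess risk
over VC classes. Large deviation exponents at a fixed tolerance were
found for estimation in \cite{Kor,PS} and for empirical risk
minimization in \cite{HF}. We know of no earlier exact exponent in
classification when entropy and confidence have comparable size.

The integral in \eqref{DJE} involves the entropy on a whole interval
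of scales, so it cannot come from a union bound over one net. We
obtain it in the Gaussian shift model (Theorem \ref{gauss}) and then
transfer it to binary labels. The Gaussian step is related to recent
bounds on Gaussian width by integrals along the Gaussian channel
\cite{Zadik,TMSE,IMMSE}. The closest is \cite[Theorem 2.1]{IMMSE},
where the integral of Theorem \ref{gauss}, taken over $(0,\infty)$,
bounds the width of a distribution. A transport estimator also appears
in \cite{TMSE}. It maps the observation to the prior, whereas ours
maps it to the noise.

Some limits of the result should be stated. As in \cite{KTTPK}, the
upper bound holds for all classes with a given entropy, and the lower
bound holds for some of them. Our classifier depends on $\mu$, $\cU$,
$\lambda$ and the margin parameters, and we make no claim about
computing it. Finally, \cite{KTTPK} uses sup-norm and bracketing
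entropies. For $\alpha>0$ these lead to critical levels of other
orders, whose windows we do not determine.

\section{Sharp consequences of the Margin condition}

It is convenient to use the variables $\theta=2\eta-1$ and
$\tilde Y=2Y-1$. With $C_0=2^{-\alpha}C_M$, condition \eqref{margin}
becomes $\mu(0<|\theta|\le w)\le C_0w^\alpha$. For
$g:\mathcal X\to[-1,1]$ let
$$
\mathcal E_\theta(g)=\frac12\int(|\theta|-\theta g)\,d\mu,
\qquad\text{so that}\qquad R(f)-R^*=\mathcal E_\theta(2f-1).
$$
Put $\kappa=C_0(\alpha+2^{-1-\alpha})$ and define
$\tau=\tau(\lambda)$ by the first of the equalities
\begin{equation}\label{tau}
2\lambda=\frac{\kappa\tau^{1+\alpha}}{1+\alpha},\qquad
2I(\lambda)=\frac{\kappa\tau^{2+\alpha}}{2+\alpha}
=\frac{1+\alpha}{2+\alpha}\,2\lambda\tau .
\end{equation}
The others follow from \eqref{I}. We write $[u]_M$ for the point of
$[-M,M]$ nearest to $u$, and $\|\cdot\|_1$ for the norm of $L_1(\mu)$.

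The next inequality is a sharp version of the $L_2$ comparison
inequality in \cite[Section 5]{AT}. The extra function $\theta'$ will
absorb a truncation error.

\begin{proposition}\label{compare}
Let $\theta$ satisfy the Margin condition, let
$y,\theta'\in L_2(\mu)$, and put $g=[2y/\tau]_1$. Then
$$
\mathcal E_\theta(g)\le\frac{\lambda}{2+\alpha}
+\frac{(1+\alpha)\lambda}{2+\alpha}\cdot
\frac{\|y-\theta'\|^2}{2I(\lambda)}+\frac32\|\theta-\theta'\|_1 .
$$
\end{proposition}

\begin{proof}
Let $\phi(u)=(|u|-u^2/\tau)_+$. For real $u,y$ we claim that
$$
|u|-u[2y/\tau]_1\le\phi(u)+(u-y)^2/\tau .
$$
By symmetry take $u\ge0$. If $y\ge\tau/2$, the left side is zero.
Otherwise it is at most $u-2uy/\tau\le u-u^2/\tau+(u-y)^2/\tau$, which
proves the claim. Apply it with $u=\theta'$. Since $\phi$ is
$1$-Lipschitz and $u\mapsto|u|-ug$ is $2$-Lipschitz,
$$
|\theta|-\theta g\le\phi(\theta)+(\theta'-y)^2/\tau+3|\theta-\theta'| .
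$$
Next,
$\phi(u)\le\int_{\tau/2}^\tau(2w/\tau-1)1_{\{0<|u|\le w\}}\,dw$. Hence
$$
\int\phi(\theta)\,d\mu\le C_0\int_{\tau/2}^\tau(2w/\tau-1)w^\alpha dw
=\frac{\kappa\tau^{1+\alpha}}{(1+\alpha)(2+\alpha)}
=\frac{2\lambda}{2+\alpha}.
$$
The result follows by integration and \eqref{tau}.
\end{proof}

\begin{lemma}\label{amplitude}
Let $\lambda$ be so small that $\tau\le1$ and $C_0\tau^\alpha\le1$.
Let $t$ be a function with values in $\{0\}\cup[\tau/2,\tau]$ such
that $\mu(0<t\le w)=C_0w^\alpha$ for $\tau/2\le w\le\tau$. Then every
$\theta$ with $|\theta|=t$ satisfies the Margin condition, and
$\|t\|_1=2\lambda$, $\|t\|^2=2I(\lambda)$.
\end{lemma}

\begin{proof}
The first assertion is immediate. Adding the atom at $\tau/2$ to the
continuous part gives
$\int t^qd\mu=C_0\tau^{q+\alpha}(\alpha+q2^{-q-\alpha})/(q+\alpha)$.
Take $q=1,2$ and use \eqref{tau}.
\end{proof}

\section{Upper bound in the Gaussian shift model}

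In this section $V\subset\R^d$ is finite, $|\cdot|$ is the Euclidean
norm, and $\xi$ has the standard Gaussian law $\gamma$. We observe
$v+\xi$ with $v\in V$ unknown. We identify a law with its density, and
use two known facts.

\begin{itemize}
\item[(T1)] Let $p$ be a smooth positive density with finite second
moment such that $-\nabla^2\log p\preceq\mathrm{Id}$. The optimal map
from $p$ to $\gamma$ for the quadratic cost is $T=\nabla\varphi$ with
$\varphi$ convex, and $p=\gamma(T)\det\nabla T$ almost everywhere
(Brenier and McCann, see \cite{Villani}). Moreover, $T$ is
$1$-Lipschitz (Caffarelli \cite{Caf}, see \cite[Theorem 1]{CP}).
\item[(T2)] If $F(x)\le F_1(x')+|x-x'|^2/2$ for all $x$ and almost all
$x'$, and $F_1\in L_1(\gamma)$, then
$\log\EE e^{F(\xi)}\le\EE F_1(\xi)$. This is the dual form \cite{BG}
of Talagrand's transport inequality \cite{Tal}.
\end{itemize}

Let $\pi$ be a probability on $V$ and let $\mathbf v\sim\pi$ be
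independent of $\xi$. For $s>0$ put $Z_s=s\mathbf v+\xi$, and let
$p_s$ be its density. The mutual information between $\mathbf v$ and
$Z_s$ is $i(s)=\EE\log[\gamma(\xi)/p_s(Z_s)]$. The ratio $p_s/\gamma$
is log-convex, so (T1) provides an optimal map $T_s$ from $p_s$ to
$\gamma$. We regard $T_1(y)$ as an estimate of the noise, and subtract
it.

\begin{theorem}\label{gauss}
The estimator $z(y)=y-T_1(y)$ satisfies, for every $0<a<1$,
$$
\sum_{v}\pi(v)\log\EE\exp\Big\{\frac{1-a}2|z(v+\xi)-v|^2\Big\}
\le\int_a^1\frac{i(s)}{s^2}\,ds .
$$
\end{theorem}

\begin{proof}
Put $G_s=T_s(Z_s)$, which has law $\gamma$, and $e_s=G_s-\xi$.

\emph{Step 1: the transported observation is close to the noise.} The
variables $\log\gamma(G_s)$ and $\log\gamma(\xi)$ have the same mean.
By (T1), the inequality $-\log x\ge1-x$ and Gaussian integration by
parts,
\begin{equation}\label{step1}
\begin{split}
i(s)=-\EE\log\det\nabla T_s(Z_s)
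&\ge d-\EE\operatorname{tr}\nabla T_s(Z_s)\\
&=d-\EE\ip\xi{G_s}=\tfrac12\EE|e_s|^2 .
\end{split}
\end{equation}

\emph{Step 2: variation of the transport cost.} Let $W_2$ be the
quadratic Wasserstein distance, and set
$$
\Psi(s)=\frac{W_2^2(p_s,\gamma)}{2s}-\frac s2\EE|\mathbf v|^2 .
$$
This function is locally Lipschitz on $(0,\infty)$, because
$W_2^2(p_s,p_u)\le(s-u)^2\EE|\mathbf v|^2$. The pair $(Z_u,G_s)$ is a
coupling of $p_u$ and $\gamma$, and $Z_u-G_s=u\mathbf v-e_s$. So
$$
\Psi(u)\le\frac{\EE|e_s|^2}{2u}-\EE\ip{\mathbf v}{e_s},\qquad u>0,
$$
with equality at $u=s$. Hence $\Psi'(s)=-\EE|e_s|^2/(2s^2)$ wherever
the derivative exists. With \eqref{step1} this gives
\begin{equation}\label{step2}
\Psi(a)-\Psi(1)\le\int_a^1i(s)s^{-2}ds .
\end{equation}

\emph{Step 3: a pointwise inequality.} Write $T_1=\nabla\varphi$, and
let $\varphi^*$ be the convex conjugate of $\varphi$. Since $T_1$ is
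$1$-Lipschitz, $\Omega=\varphi^*-|\cdot|^2/2$ is convex. The relation
$y\in\partial\varphi^*(T_1(y))$ gives
$z(y)\in\partial\Omega(T_1(y))$. In particular, $T_1(y)$ minimizes
$\Omega(\cdot)+|y-\cdot|^2/2$.

Fix any $y$, and write $G=T_1(y)$ and $z=y-G$. The minimizing property
of $G_1$ and the subgradient inequality at $G$ yield
\begin{align*}
\Omega(G_1)+\tfrac12|Z_1-G_1|^2&\le\Omega(G)+\tfrac12|Z_1-G|^2,\\
\Omega(G_a)+\tfrac1{2a}|Z_a-G_a|^2
&\ge\Omega(G)+\ip z{G_a-G}+\tfrac1{2a}|Z_a-G_a|^2\\
&\ge\Omega(G)+\ip z{Z_a-G}-\tfrac a2|z|^2 .
\end{align*}
Subtract, and use $G=y-z$ and $Z_1-Z_a=(1-a)\mathbf v$. The result is
\begin{multline*}
\frac{1-a}2|z(y)-\mathbf v|^2-\frac12|y-Z_1|^2\\
\le\frac{1-a}2|\mathbf v|^2+\Omega(G_a)-\Omega(G_1)
+\frac{|Z_a-G_a|^2}{2a}-\frac{|Z_1-G_1|^2}2 .
\end{multline*}
The right side does not depend on $y$. The variable
$\Omega(G_1)=\ip{Z_1}{G_1}-\varphi(Z_1)-|G_1|^2/2$ is integrable, and
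$\Omega(G_a)$ has the same law. So the right side has mean
$\Psi(a)-\Psi(1)$. Apply (T2) conditionally on $\mathbf v=v$, with
$y=v+x$ and $x'=\xi$. Averaging over $v$ and using \eqref{step2}
completes the proof.
\end{proof}

To use this bound with binary labels we need a minimax estimator of a
special form. A \emph{Gibbs rule of order $k$} is a randomized
estimator that, given $y$, draws $(v_1,\dots,v_k)\in V^k$ with
probability proportional to
$$
\omega(v_1,\dots,v_k)\exp\ip y{v_1+\dots+v_k}
$$
and returns $\bar v=(v_1+\dots+v_k)/k$. The weights $\omega\ge0$ must
not depend on $y$. Those used below contain a variance term, as does
the criterion of $Q$-aggregation \cite{DRZ}.

\begin{corollary}\label{gibbs}
Let $|v|\le b$ on $V$, with $b>0$, and let $0<a<1$ and $k\ge1$. Put
$$
\Lambda=\int_a^1\inf_{\eps>0}
\big[\cH(\eps,V)s^{-2}+\eps^2/2\big]\,ds .
$$
There is a finite mixture of Gibbs rules of order $k$ such that
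$$
\max_{v\in V}\ \log\EE_v\exp\Big\{\frac{1-a}2|\bar v-v|^2\Big\}
\le\Lambda+\frac{3b^2}{\sqrt k}.
$$
\end{corollary}

\begin{proof}
Put $\sigma=1-a$. We use twice the following form of the separation
theorem. If $\mathcal C\subset\R^V$ is convex and
$\inf_{x\in\mathcal C}\sum_v\pi(v)x_v\le c$ for every probability
$\pi$, then $\inf_{x\in\mathcal C}\max_vx_v\le c$.

As in \cite{YB}, compare the law of $sv+\xi$ with the uniform mixture
of the laws of $sc+\xi$, where $c$ runs over the centers of an
$\eps$-cover. This gives $i(s)\le\cH(\eps,V)+s^2\eps^2/2$ for every
$\pi$, so the bound of Theorem \ref{gauss} is at most $\Lambda$. It
remains valid when $z$ is projected on the convex hull of $V$. The
functional $z\mapsto\log\EE_ve^{\sigma|z-v|^2/2}$ is convex, by
H\"older's inequality. Apply separation to the set of vectors that
dominate these risks coordinatewise. We get
\begin{equation}\label{minimax}
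\inf_z\max_v\EE_ve^{\sigma|z-v|^2/2}\le e^\Lambda .
\end{equation}

By separation again, it suffices to find, for each $\pi$, a Gibbs rule
with
\begin{equation}\label{bayes}
\sum_v\pi(v)\EE_ve^{\sigma|\bar v-v|^2/2}
\le\exp\{\Lambda+5b^2/(2\sqrt k)\}.
\end{equation}
Let $z=z(y)$ now be the minimizer of the strictly convex function
$$
z\mapsto\sum_v\pi(v)\exp\{-|y-v|^2/2+\sigma|z-v|^2/2\}.
$$
This is the Bayes rule for the loss $e^{\sigma|z-v|^2/2}$, so its
Bayes risk is at most $e^\Lambda$ by \eqref{minimax}. Let $q_y$ be the
probability on $V$ proportional to the summands at the minimizer.
Stationarity says that $q_y$ has mean $z$.

Draw $(v_1,\dots,v_k)$ with probability proportional to
$e^{-\sigma k|\bar v-z|^2/2}\prod_lq_y(v_l)$. Since
$\sum_l|v_l-z|^2-k|\bar v-z|^2=\sum_l|v_l-\bar v|^2$, this is a Gibbs
rule. Under $q_y^{\otimes k}$ the mean of $k|\bar v-z|^2$ is at most
$b^2$. By Jensen's inequality the normalizing constant is therefore at
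least $e^{-\sigma b^2/2}$, and so
$$
\EE\big(e^{\sigma k|\bar v-z|^2/2}\,\big|\,y\big)\le e^{\sigma b^2/2}.
$$
For $v\in V$,
$$
|\bar v-v|^2\le|z-v|^2+4b|\bar v-z|
\le|z-v|^2+\sqrt k\,|\bar v-z|^2+4b^2/\sqrt k .
$$
These two bounds and the concavity of $x^{1/\sqrt k}$ give
\eqref{bayes}.
\end{proof}

\section{Upper bound under an entropy assumption}

We return to classification, with the notation \eqref{DJE}.

\begin{theorem}\label{upper}
Let $\lambda_n\to0$ and $D_n\to\infty$. For arbitrary entropy bounds
$H_n$,
$$
\log AC_n(H_n,\lambda_n)\le-E_n+o(D_n).
$$
\end{theorem}

We first carry Corollary \ref{gibbs} over to random design and
uniformly small functions. The method is Lindeberg's replacement,
applied to Gibbs averages as in \cite{Chat}. Here the errors have to
be multiplicative, and independent of the cardinality of the class. In
this section $C$ denotes absolute constants.

\begin{proposition}\label{transfer}
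Let $0<a<1$, $k\ge1$ and $0<b\le M\le1/k$. Let $\cV$ be a finite set
of functions with $|\psi|\le M$ and $\|\psi\|\le b$. Suppose that we
observe $n$ independent copies of $(X,W)$, where $X\sim\mu$ and
\begin{equation}\label{W}
|W|\le3,\quad \EE(W|X)=u(X),\quad|\EE(W^2|X)-1|\le2|u(X)|,
\quad\|u\|\le b .
\end{equation}
There is a randomized estimator $\hat\psi$, determined by
$(\cV,\mu,a,k,n)$ and taking finitely many values, such that for every
such law and every $\psi_*\in\cV$
$$
\log\EE\exp\Big\{\frac{(1-a)n}2\|\hat\psi-\psi_*\|^2\Big\}
\le\Lambda+\frac{3nb^2}{\sqrt k}+Cn(k^3Mb^2+k\zeta).
$$
Here $\zeta=\max_{\psi\in\cV}|\ip\psi{u-\psi_*}|$ and
$\Lambda=\int_a^1\inf_\eps[\cH(\eps,\cV)s^{-2}+n\eps^2/2]\,ds$.
\end{proposition}

\begin{proof}
Apply Corollary \ref{gibbs} to $V=\sqrt n\,\cV$ in the Euclidean space
spanned by $\cV$. For $\bj=(\psi_1,\dots,\psi_k)\in\cV^k$ put
$\psi_\bj=\psi_1+\dots+\psi_k$. In the Gaussian model with parameter
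$\sqrt n\psi_*$, a Gibbs rule uses only the statistics
$S_\bj=\ip y{\sqrt n\psi_\bj}$. Their vector is distributed as a sum
of $n$ independent copies of
$\Gamma=(\ip{\psi_*+\xi}{\psi_\bj})_\bj$.

To define $\hat\psi$, run the same mixture of rules on the statistics
$S_\bj=\sum_iW_i\psi_\bj(X_i)$, and return $\psi_\bj/k$. Now $S$ is a
sum of $n$ independent copies of $Z=(W\psi_\bj(X))_\bj$. In both
models, the exponential risk of one Gibbs rule is $\EE h(S)$, where
$$
h(S)=\frac{\sum_\bj\omega_\bj e^{\ell_\bj}e^{S_\bj}}
{\sum_\bj\omega_\bj e^{S_\bj}},\qquad
\ell_\bj=\frac{(1-a)n}2\|\psi_\bj/k-\psi_*\|^2 .
$$
We can replace the summands one at a time. It therefore suffices to
prove that, for every fixed vector $S$,
\begin{equation}\label{swap}
\EE h(S+Z)\le\big(1+C(k^3Mb^2+k\zeta)\big)\,\EE h(S+\Gamma).
\end{equation}

The assumptions give, for all $\bj$ and $\bj'$,
\begin{gather*}
|\EE Z_\bj-\EE\Gamma_\bj|\le k\zeta,\qquad
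|\EE Z_\bj Z_{\bj'}-\EE\Gamma_\bj\Gamma_{\bj'}|
\le2k^2Mb^2+k^2b^4\le3k^2Mb^2,\\
\EE|Z_\bj|^3e^{8|Z_\bj|}+\EE|\Gamma_\bj|^3e^{8|\Gamma_\bj|}
\le Ck^3Mb^2 .
\end{gather*}
For the last bound, note that $|Z_\bj|\le3kM\le3$, and that the mean
and standard deviation of $\Gamma_\bj$ are at most $kb\le1$ in
absolute value.

Let $U$ be either $Z$ or $\Gamma$. We can write
$$
F(x):=\frac{h(S+xU)}{h(S)}=\frac{\nu_1(e^{xU})}{\nu_2(e^{xU})},
\qquad0\le x\le1,
$$
where $\nu_1,\nu_2$ are averages over $\bj$ with probability weights
that do not depend on $U$. Then $F(0)=1$ and
\begin{align*}
F'(0)&=\nu_1(U)-\nu_2(U),\\
F''(0)&=\nu_1(U^2)-\nu_2(U^2)-2\nu_1(U)\nu_2(U)+2\nu_2(U)^2 .
\end{align*}
The third derivative is a fixed linear combination of terms
$$
\nu_1(U^{i_0}e^{xU})\,\nu_2(e^{xU})^{-q-1}
\prod_{l=1}^q\nu_2(U^{i_l}e^{xU}),\qquad q\le3,\quad
i_0+\dots+i_q=3 .
$$
By Jensen's inequality, $\nu_2(e^{xU})^{-1}\le\nu_2(e^{-xU})$. So each
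term is bounded in absolute value by an average, over at most eight
indices $\bj_l$, of $\sum_l|U_{\bj_l}|^3e^{8|U_{\bj_l}|}$. Hence
$\EE\sup_x|F'''(x)|\le Ck^3Mb^2$. Taylor's formula gives
$$
|\EE h(S+Z)-\EE h(S+\Gamma)|\le C(k^3Mb^2+k\zeta)\,h(S).
$$
Finally, by Jensen's inequality,
$$
\log\frac{\EE h(S+\Gamma)}{h(S)}
\ge\EE\nu_1(\Gamma)-\log\EE\nu_2(e^\Gamma)\ge-\frac52 .
$$
This proves \eqref{swap}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
We drop the index $n$ from $\lambda,H,D,J,E$. All estimates below are
uniform in $\cU$ and in $P\in\cM(\cU)$. We may assume that $E>0$.
Since $J(s)/s^2$ is nonincreasing, we then have $J(1)<D$. Fix
$0<\delta<1/4$ and choose $a\in(0,1)$, depending on $n$, such that
\begin{equation}\label{a}
\int_a^1\big(D-J(s)s^{-2}\big)ds\ge E-\delta D .
\end{equation}
Let $\Theta$ be the set of functions $2\eta-1$ arising from
$\cM(\cU)$. Then $\cH(2\eps,\Theta)\le H(\eps)$. Let
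$\Theta_0\subset\Theta$ be a finite $\lambda^2$-net of $\Theta$, of
any cardinality. Put $\rho^2=2I(\lambda)$. By \eqref{tau},
\begin{equation}\label{scales}
n\rho^2=2D,\qquad\tau\to0,\qquad
\rho^2\asymp\lambda\tau\asymp\tau^{2+\alpha},\qquad\lambda^2=o(\rho).
\end{equation}

Split the sample into parts of sizes $n_0=\lceil\delta n\rceil$,
$n_1=n-n_0-1$ and $1$. As $\mu$ is nonatomic, a sequence of
independent uniform variables can be generated from $X_n$. All random
choices below are made with these variables, so the resulting
classifier is a function of the sample alone. Denote the true function
by $\theta$.

\emph{Step 1: localization.} Since $J(1)<D$, the set $\Theta$ is
covered by at most $e^D$ balls of radius $\rho$. We may take their
centers to be $[-1,1]$-valued. Let $\theta_0$ be the center chosen by
least squares on the first part of the sample.

Let $c_*$ be a center within $\rho$ of $\theta$, and let $c$ be a
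center at distance $x\ge2\rho$ from $\theta$. The variable
$(\tilde Y-c(X))^2-(\tilde Y-c_*(X))^2$ is bounded by $4$. Its mean is
at least $3x^2/4$, and its second moment is at most
$16\|c-c_*\|^2\le36x^2$. By Bernstein's inequality,
$\PP(\theta_0=c)\le e^{-n_0x^2/C}$. A union bound gives a constant
$A=A(\delta)\ge2$ such that
\begin{equation}\label{loc}
\PP\{\|\theta_0-\theta\|>A\rho\}\le e^{-D}.
\end{equation}
From now on we condition on a value of $\theta_0$ with
$\|\theta_0-\theta\|\le A\rho$.

\emph{Step 2: truncation at several levels.} Let $b=(A+1)\rho$, and
let $k$ and $L$ be integers, to be chosen in terms of $\delta$. For
$l=1,\dots,L$ put $M_l=2^l\sqrt\tau$ and
$$
\cV_l=\big\{[\vartheta-\theta_0]_{M_l}:\
\vartheta\in\Theta_0,\ \|\vartheta-\theta_0\|\le b\big\}.
$$
(If these sets are empty, which our conditioning excludes, the
classifier is set to $0$.) By \eqref{scales}, $b\le M_l\le1/k$ for
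large $n$. Truncation is a contraction of $L_2(\mu)$, so
$\cH(2\eps,\cV_l)\le H(\eps)$.

On the second part of the sample put
$W_i=\tilde Y_i-\theta_0(X_i)+\epsilon_i\theta_0(X_i)$, where the
$\epsilon_i$ are independent random signs. With $u=\theta-\theta_0$ we
have $\EE(W|X)=u$ and $\EE(W^2|X)=1-2\theta_0u$. So \eqref{W} holds.
Let $\hat\psi_l$ be the estimator of Proposition \ref{transfer} for
$\cV_l$ and these $n_1$ observations.

Take $\theta_*\in\Theta_0$ with $\|\theta_*-\theta\|\le\lambda^2$, and
put $u_*=\theta_*-\theta_0$. For large $n$ we have $\|u_*\|\le b$, so
$\psi_l=[u_*]_{M_l}$ belongs to $\cV_l$. The quantity $\zeta$ of
Proposition \ref{transfer} for this element satisfies
$$
\zeta_l\le b\lambda^2+M_l\int(|u_*|-M_l)_+d\mu .
$$
A single $\zeta_l$ need not be small compared with $b^2$, but the
average is. Indeed,
$\sum_lM_l(|x|-M_l)_+\le|x|\sum_{M_l<|x|}M_l\le2x^2$, so that
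$$
\frac1L\sum_l\zeta_l\le b\lambda^2+\frac{2b^2}L .
$$

We therefore average the estimators. Put
$$
y=\theta_0+\frac1L\sum_l\hat\psi_l,\qquad
\theta'=\theta_0+\frac1L\sum_l\psi_l .
$$
Convexity, H\"older's inequality and Proposition \ref{transfer} give
\begin{multline*}
\log\EE\exp\Big\{\frac{(1-a)n_1}2\|y-\theta'\|^2\Big\}\\
\le\int_a^1\frac{J(s)}{s^2}ds+Cnb^2\Big(\frac1{\sqrt k}+\frac kL
+k^3M_L+\frac{k\lambda^2}b\Big).
\end{multline*}
Here $nb^2=2(A+1)^2D$. Choose first $k$ and then $L$ so that the last
term is at most $\delta D$ for large $n$. Since
$n_1\ge(1-2\delta)n$ for large $n$, Markov's inequality and \eqref{a}
yield
\begin{equation}\label{dev}
\PP\{\|y-\theta'\|^2\ge(1-\delta)\rho^2\}\le e^{-E+5\delta D}.
\end{equation}
Moreover, by \eqref{scales},
\begin{equation}\label{l1}
\|\theta-\theta'\|_1\le\lambda^2+\int(|u_*|-\sqrt\tau)_+d\mu
\le\lambda^2+b^2/\sqrt\tau=o(\lambda).
\end{equation}

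\emph{Step 3: the classifier.} The function $g=[2y/\tau]_1$ ranges
over a finite set. We replace it by a prediction rule as in
\cite{DWW}. By Lyapunov's convexity theorem for the nonatomic measure
$\mu$, for each $g$ there is $f:\mathcal X\to\{0,1\}$ with
$\ip\vartheta{2f-1}=\ip\vartheta g$ for all $\vartheta\in\Theta_0$.
Let $\hat f_n$ be this rule. Then
$R(\hat f_n)-R^*\le\mathcal E_\theta(g)+\lambda^2$. Outside the event
in \eqref{dev}, Proposition \ref{compare} and \eqref{l1} give
$$
R(\hat f_n)-R^*\le(1-\delta/2)\lambda+o(\lambda)<\lambda
$$
for large $n$. By \eqref{loc} and $E\le D$, we conclude that
$AC_n(H,\lambda)\le2e^{-E+5\delta D}$ for large $n$. Since $\delta$
was arbitrary, the theorem follows.
\end{proof}

\section{Matching lower bounds}

\subsection{A change of measure inequality}

Let $\PP_\theta$ be the law of the sample when $2\eta-1=\theta$.

\begin{lemma}\label{change}
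For each $0<p\le1$ there is $\tau_p>0$ with the following property. If
$|\theta|,|\theta'|\le\tau_p$, then for every event $A$
$$
\PP_\theta(A)^{1+1/p}\le\PP_{\theta'}(A)
\exp\Big\{(1+2p)\frac n2\|\theta-\theta'\|^2\Big\}.
$$
\end{lemma}

\begin{proof}
The likelihood ratio of one observation is $1+U$, where
$U=(\theta-\theta')(X)\tilde Y/(1+\theta'(X)\tilde Y)$. Under
$\theta'$, the variable $U$ has mean $0$ and second moment
$\int(\theta-\theta')^2(1-\theta'^2)^{-1}d\mu$. Also
$|U|\le2\tau_p/(1-\tau_p)$. For small $\tau_p$, Taylor's formula
therefore gives
$$
\EE_{\theta'}(1+U)^{1+p}\le1+\tfrac12p(1+2p)\|\theta-\theta'\|^2 .
$$
Take the product over the sample and apply H\"older's inequality.
\end{proof}

\subsection{A product of orthogonal families}\label{construction}

Fix an integer $m\ge2$ and put $p=1/m$. Given $\lambda$, define
$\lambda'$ by $I(\lambda')=(1+p)I(\lambda)$. Then
$\lambda=(1-\delta)\lambda'$, where $\delta>0$ depends only on $m$ and
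$\alpha$. Since $\mu$ is nonatomic, we can define on
$(\mathcal X,\mu)$ the following mutually independent objects:
\begin{itemize}
\item a function $t$ as in Lemma \ref{amplitude}, for the tolerance
$\lambda'$;
\item a partition into sets $B_1,\dots,B_{m+1}$ of equal measure;
\item functions $\chi_{kj}$, $k\le m+1$, $j\ge1$, each uniform on
$\{-1,1\}$.
\end{itemize}
With $D=nI(\lambda)$ we have $\frac n2\|t1_{B_k}\|^2=D/m$ for every
$k$. Choose $N_0=N_0(m,\alpha)$ so large that
$$
\epsilon_0:=(m+1)(\delta^2N_0)^{-\frac1{m+1}}\le\frac1{m(m+1)} .
$$
Given $b_1,\dots,b_{m+1}\in[0,1]$, put
$N_k=\lceil N_0\exp\{(1+2p)b_k^2D/m\}\rceil$ and
$$
\theta_\bj=t\sum_{k=1}^{m+1}1_{B_k}\chi_{kj_k},\qquad
\bj=(j_1,\dots,j_{m+1}),\quad1\le j_k\le N_k .
$$
Let $\cU$ consist of the functions $(1+\theta_\bj)/2$. They satisfy
the Margin condition, and they lie within
$\|t\|/2\le\sqrt{I(\lambda)}$ of the constant $1/2$.

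To bound the entropy, fix $\eps>0$ and put $v=2n\eps^2/D$. Replacing
$\theta_\bj$ by zero on the sets $B_k$ with $k\le mv$ moves it by at
most $2\eps$. Hence $\cH(\eps,\cU)=0$ if $v\ge1+p$, and in general
\begin{equation}\label{entropy}
\cH(\eps,\cU)\le\sum_{k>mv}\log N_k
\le(1+2p)\frac Dm\sum_{k>mv}b_k^2+(m+1)\log(2N_0).
\end{equation}

The next proof adapts the change of measure behind the sphere-packing
bound, cf.\ \cite{Blahut}. We weaken the signal on $B_k$ by the factor
$b_k$, so that the index $j_k$ cannot be recovered, and then pay for
this change.

\begin{proposition}\label{code}
If $\lambda$ is small enough in terms of $m,\alpha,C_M$, then
$$
AC_n(\cM(\cU),\lambda)\ge(1-p)
\exp\Big\{-(1+2p)\frac Dm\sum_{k=1}^{m+1}(1-b_k)^2\Big\}.
$$
\end{proposition}

\begin{proof}
Fix a classifier, put $g=2\hat f_n-1$, and consider the events
$$
A_{kj}=\Big\{\int_{B_k}t\chi_{kj}\,g\,d\mu>\delta\int_{B_k}t\,d\mu\Big\}.
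$$
For fixed $k$, the $\chi_{kj}$ are orthonormal for the probability
measure proportional to $t1_{B_k}\mu$. By Bessel's inequality,
$\sum_j1_{A_{kj}}\le\delta^{-2}$.

Let $Q_\bj$ be the law of the sample under
$\theta=t\sum_kb_k1_{B_k}\chi_{kj_k}$. Let $Q_\bj^k$ be the law
obtained when the $k$-th summand is omitted. It does not depend on
$j_k$. By Lemma \ref{change},
$$
Q_\bj(A_{kj_k})^{m+1}\le Q_\bj^k(A_{kj_k})\,N_k/N_0 .
$$
The average of the right side over $j_k$ is at most
$(\delta^2N_0)^{-1}$. By Jensen's inequality, the average of
$\sum_kQ_\bj(A_{kj_k})$ over $\bj$ is at most $\epsilon_0$. So for
some $\bj$, the event $A$ that none of the $A_{kj_k}$ occurs satisfies
$Q_\bj(A)^{m+1}\ge(1-\epsilon_0)^{m+1}\ge1-p$. On $A$,
$$
\mathcal E_{\theta_\bj}(g)\ge\tfrac12(1-\delta)\|t\|_1=\lambda .
$$
A second application of Lemma \ref{change}, to $Q_\bj$ and
$\PP_{\theta_\bj}$, gives the stated lower bound for
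$\PP_{\theta_\bj}(A)$.
\end{proof}

\subsection{Lower bound for a general entropy function}

\begin{theorem}\label{lower}
Let $\lambda_n\to0$, $D_n\to\infty$ and
$H_n(\sqrt{I(\lambda_n)})\to\infty$. For large $n$ there are finite
classes $\cU_n$, contained in the ball of radius
$\sqrt{I(\lambda_n)}$ about $1/2$, such that
$\cH(\cdot,\cU_n)\le H_n$ and
$$
\log AC_n(\cM(\cU_n),\lambda_n)\ge-E_n-o(D_n).
$$
If $\liminf J_n(1)/D_n>1$, they can be chosen so that
$AC_n(\cM(\cU_n),\lambda_n)\to1$.
\end{theorem}

\begin{proof}
We drop the index $n$ and fix $m$. The task is to choose the numbers
$b_k$ in Section \ref{construction}. The function
$G(x)=\min\{x,J(\sqrt x)/D\}$ is concave and nondecreasing on
$[0,\infty)$, and $0\le G(x)\le x$. For $w\ge0$, let $\beta(w)$ be the
length of the interval $\{x\in(0,1):G'(x)>w\}$, where $G'$ is the
right derivative. Then $\beta$ is nonincreasing, vanishes for $w\ge1$,
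and
\begin{equation}\label{layer}
G(x)=\int_0^\infty\min\{x,\beta(w)\}\,dw,\qquad0\le x\le1 .
\end{equation}
By Fubini's theorem,
\begin{equation}\label{Ebeta}
\begin{split}
\frac ED=\int_0^1\Big(1-\frac{G(s^2)}{s^2}\Big)ds
&=\int_0^1\!\!\int_0^1\Big(1-\frac{\beta(w)}{s^2}\Big)_+ds\,dw\\
&=\int_0^1\big(1-\sqrt{\beta(w)}\big)^2dw .
\end{split}
\end{equation}
For $v=2n\eps^2/D$ we have $G(x)\le H(\eps)/D+vx$. At $x=\beta(v)$,
formula \eqref{layer} reads $G(x)=vx+\int_v^\infty\beta$. Hence
\begin{equation}\label{tail}
D\int_v^\infty\beta(w)\,dw\le H(\eps).
\end{equation}

Take $b_k^2=\beta((k+1)/m)/(1+3p)$. By \eqref{entropy}, \eqref{tail}
and the monotonicity of $\beta$,
$$
\cH(\eps,\cU)\le\frac{1+2p}{1+3p}H(\eps)+(m+1)\log(2N_0).
$$
Only $v<1+p$ needs to be considered, and then
$H(\eps)\ge H(\sqrt{I(\lambda)})\to\infty$. So $\cH(\cdot,\cU)\le H$
for large $n$. The last integrand in \eqref{Ebeta} is monotone and
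bounded by $1$. Therefore $m^{-1}\sum_k(1-b_k)^2\le E/D+C/m$, with an
absolute constant $C$. Proposition \ref{code} now gives
$\log AC_n\ge-E-C'D/m-\log2$ for large $n$, with $C'$ absolute.
Letting $m=m_n$ grow slowly enough proves the first assertion.

Suppose next that $J(1)\ge(1+c)D$ for some $c>0$ and all large $n$.
Then $H(\eps)\ge(1+c-v)D$. Take all $b_k=1$. For $v<1+p$, the bound
\eqref{entropy} is at most
$$
(1+2p)(1+2p-v)D+(m+1)\log(2N_0)\le(1-v+8p)D+o(D).
$$
If $m>8/c$, this is at most $H(\eps)$ for large $n$. Proposition
\ref{code} gives $AC_n\ge1-1/m$, and we again let $m$ grow slowly.
\end{proof}

Theorems \ref{upper} and \ref{lower} prove \eqref{main1} and
\eqref{main2}.

\subsection{Application to finite classes and to polynomial entropy}

The bound $H\equiv\log N$ describes the classes with at most $N$
elements. In this case $J_n(s)=\log N$, and integration gives
\eqref{finite}.

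For polynomial entropy, the classes of Theorem \ref{lower} can be
merged into one. Recall $K_n$, $\lambda_n^*$ and $\Phi_r$ from
\eqref{crit} and \eqref{profile}.

\begin{theorem}\label{poly}
Let $B,r>0$. Every class with $\cH(\eps,\cU)\le B\eps^{-r}$ for all
$\eps>0$ satisfies
\begin{gather}
\limsup_{n\to\infty}\frac{\log AC_n(\cM(\cU),x\lambda_n^*)}{K_n}
\le-\Phi_r\big(x^{\frac{2+\alpha}{1+\alpha}}\big),\qquad x>1,
\label{p1}\\
\limsup_{n\to\infty}\frac1{\lambda_n^*}\inf_{\hat f_n}
\sup_{P\in\cM(\cU)}\big[\EE R(\hat f_n)-R^*\big]\le1 .\label{p2}
\end{gather}
There is one such class $\cU^*$ for which \eqref{p1} and \eqref{p2}
hold with limits and with equality, and for which
$AC_n(\cM(\cU^*),x\lambda_n^*)\to1$ whenever $0<x<1$.
\end{theorem}

\begin{proof}
Minimizing over $\eps$ gives $J_n(s)=K_ns^{2r/(2+r)}$. For
$\lambda_n=x\lambda_n^*$ we have $D_n=wK_n$, where
$w=x^{(2+\alpha)/(1+\alpha)}$. Hence, for $x\ge1$,
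$$
\frac{E_n}{K_n}=\int_0^1\big(w-s^{-\frac4{2+r}}\big)_+ds=\Phi_r(w),
$$
as one checks by differentiating in $w$. So Theorem \ref{upper} gives
\eqref{p1}. The minimax expected excess risk is at most
$x\lambda_n^*+AC_n(\cM(\cU),x\lambda_n^*)$. For $x>1$ the second term
decays faster than any power of $n$, which proves \eqref{p2}.

Now enumerate the rational pairs $(x_i,B_i)$, $i\ge1$, with $x_i>0$
and $0<B_i<B$. Let $\cU_{n,i}$ be the class given by Theorem
\ref{lower} for $\lambda_n=x_i\lambda_n^*$ and $H(\eps)=B_i\eps^{-r}$.
We use the second assertion of that theorem whenever it applies. The
class $\cU_{n,i}$ lies in a ball of radius $c_in^{-1/(2+r)}$ about
$1/2$. Put
$$
\cU^*=\bigcup_{i\ge1}\ \bigcup_{n\ge n_i}\cU_{n,i},
$$
where $n_i$ is so large that these classes are defined and
$$
(c_i/\eps)^{2+r}\exp(B_i\eps^{-r})
\le2^{-i}\big(\exp(B\eps^{-r})-1\big)
\qquad\text{for }\eps<c_in_i^{-1/(2+r)} .
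$$
Given $\eps$, one ball about $1/2$ covers all $\cU_{n,i}$ with
$n\ge(c_i/\eps)^{2+r}$. For each $i$, the remaining classes need at
most $2^{-i}(\exp(B\eps^{-r})-1)$ balls in total. Hence
$\cH(\eps,\cU^*)\le B\eps^{-r}$.

For $x_i\ge x$ and $n\ge n_i$,
$$
AC_n(\cM(\cU^*),x\lambda_n^*)\ge AC_n(\cM(\cU_{n,i}),x_i\lambda_n^*).
$$
If $x>1$, let $n\to\infty$ and then $(x_i,B_i)\to(x,B)$. This gives
equality in \eqref{p1}. If $x<1$, choose $x_i\in(x,1)$ and $B_i$ with
$(B_i/B)^{2/(2+r)}>x_i^{(2+\alpha)/(1+\alpha)}$. Then the right side
tends to $1$. Markov's inequality now gives equality in \eqref{p2}.
\end{proof}

\end{document}
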